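# Fair Ranking from Estimated Probabilities: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When merits are uncertain, a fair ranking owes each agent some chance of reaching the top $k$ positions. Singh, Kempe, and Joachims (2021) compute the best $\phi$-fair ranking distribution with a linear program. Their main technical result says that the program tolerates sampling error: with $n$ agents and additive error $\epsilon$, fairness and utility each retain a factor $1/(1+n\epsilon)$. The published utility argument is long, and one of its inequalities is reversed.

We prove the result, for the same program and the same inputs, in a few lines. The proof takes the entrywise maximum of two matrices and adds up its columns. It improves the utility factor to $1-\phi+\phi/(1+n\epsilon)$, which is tight. We also solve the linear program in closed form.

## 1 Introduction

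A principal who ranks job applicants or products seldom knows their merits, and at best has a posterior distribution over them. Singh, Kempe, and Joachims (2021) turn this uncertainty into a fairness requirement. If agent $x$ has one of the $k$ highest merits with probability $t_{x,k}$, then a *$\phi$-fair* policy must give $x$ one of the first $k$ positions with probability at least $\phi\, t_{x,k}$. Maximizing the principal's utility under this requirement is a linear program (LP).

The numbers $t_{x,k}$ usually have to be estimated by sampling, so the LP that is solved differs from the intended one. Proposition 4.4 of Singh et al. bounds the resulting loss. It is the main technical result of their paper, and it is what makes their method an efficient algorithm for general posteriors. The difficulty is that the true optimum may violate the estimated constraints, and a repair at one position affects the others.

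The idea of our proof is to treat utility as one more set of lower bounds. We ask for a policy that meets the estimated constraints and also gives each agent a fixed fraction of its top-$k$ probability under the true optimum. Both demands contain a scaled copy of the true fairness requirement. Counting that copy only once leaves enough room to meet both.

### 1.1 Our Contributions

Section 3 restates the model in terms of top-$k$ probabilities. Section 4.1 contains the entire proof. It uses no lemma of Singh et al., no case distinction, and no entry-by-entry calculation of the loss. It needs only one side of the error bound, shows that the estimated LP is feasible, and gives a better utility factor.

Section 4.2, which is independent of that proof, gives a formula for an optimal solution of the LP. This answers a question of Singh et al. about avoiding general-purpose solvers. Section 5 shows by examples that the utility factor is tight and that the conventions of Section 3 are needed.

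## 2 Related Work

The model, the LP, the correction applied to the estimates, and the statement we prove are due to Singh et al. (2021). We also keep their summation by parts for the utility, their short argument for fairness, and their sampling bound. Optimizing over marginal rank probabilities and then applying the theorem of Birkhoff (1946) appears earlier in Singh and Joachims (2018).

The utility argument of Singh et al. has two steps. The first truncates the true optimum and bounds the loss in each entry. The second asserts, in the notation below, that every feasible solution satisfies $z_{x,k}\ge k-\phi\sum_{x'\ne x}q'_{x',k}$. The calculation offered for this gives the opposite inequality.

The closest subsequent work is by Devic, Kempe, Sharan, and Korolova (2023). They point out that the original proof has a mistake that "appears to be unfixable," and they prove an analogous theorem for matchings with arbitrary non-negative utilities. We recall their utility factor as $1/(1+\phi n\epsilon)$; this figure is from memory, and we have not compared the two proofs line by line. Their setting is broader than ours. However, the original proposition is not a special case of a theorem for arbitrary utilities, because its LP has no comparable guarantee at that generality (Example 3). We know of no earlier valid proof of the proposition itself.

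Our tools are classical. Lemma 4.1 is a form of the feasibility test for scheduling divisible jobs with deadlines (see Horn, 1974), and we prove it directly. Counting a common part once is the device behind maximal couplings. Section 4.2 applies the greedy rule for fractional knapsack (Dantzig, 1957) to each prefix of the ranking. Celis, Straszak, and Vishnoi (2018) give a greedy algorithm for a different problem, deterministic ranking under group constraints.

## 3 Ranking with Estimated Probabilities

There are $n$ agents and $n$ positions. Matrices have a row for each agent $x$ and a column for each position $k$. Inequalities, maxima, and minima of matrices are entrywise.

### 3.1 Ranking Distributions and Profiles

**Definition 3.1 (Profile).** An $n\times n$ matrix $z$ is a *profile* if its entries lie in $[0,1]$, its rows are non-decreasing, and its $k$-th column sums to $k$ for every $k$.

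Every ranking distribution has a profile, in which $z_{x,k}$ is the probability that $x$ is placed in the top $k$. Conversely, the last column of a profile consists of ones, so the differences $p_{x,k}=z_{x,k}-z_{x,k-1}$, with $z_{x,0}=0$, form a doubly stochastic matrix. Such a matrix is a convex combination of permutation matrices (Birkhoff, 1946). Hence every profile comes from a ranking distribution.

### 3.2 Merit, Fairness, and Estimates

The merits $(v_x)$ are drawn, without ties, from a joint distribution $\Gamma$. Let $t$ be the profile of the random ranking that sorts the agents by decreasing merit. For $\phi\in[0,1]$, a ranking distribution with profile $z$ is *$\phi$-fair* if $z\ge\phi t$.

As in Singh et al. (2021, Proposition 4.3), an *empirical estimate* $q$ is obtained by drawing merit vectors from $\Gamma$ and letting $q_{x,k}$ be the fraction of draws in which $x$ is in the top $k$. It is an average of profiles, and so is a profile.

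### 3.3 Utility and the Linear Program

Placing $x$ in position $k$ earns the principal $w_kv_x$. The weights satisfy $w_1\ge\dots\ge w_n\ge w_{n+1}:=0$, and the expected merits $\mu_x=\mathbb E[v_x]$ are non-negative. The original argument also relies on these signs, and no multiplicative guarantee holds without them (Example 1). The expected utility of a profile $z$ is

$$
U(z)=\sum_{x,k}\mu_x w_k\,(z_{x,k}-z_{x,k-1})=\sum_{x,k}\mu_x\,(w_k-w_{k+1})\,z_{x,k}. \tag{1}
$$

Thus $U$ is linear with non-negative coefficients. In the variables $z$, the program of Singh et al. with input $r$ is

$$
\mathrm{LP}(r):\qquad \text{maximize } U(z)\ \text{ over all profiles } z\ge\phi r .
$$

We write $\mathrm{OPT}$ for the value of $\mathrm{LP}(t)$. This is the largest utility of any $\phi$-fair ranking distribution.

## 4 Near-Optimal and Fair Policies

### 4.1 Optimizing Utility with Estimation Errors

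Monotone lower bounds on top-$k$ probabilities can be met whenever no prefix of the ranking is overbooked.

**Lemma 4.1.** *Let $\ell$ be an $n\times n$ matrix with entries in $[0,1]$ and non-decreasing rows, whose $k$-th column sums to at most $k$ for every $k$. Then there is a profile $y\ge\ell$.*

*Proof.* We choose the columns of $y$ from right to left, starting with $y_n=(1,\dots,1)$. Suppose that the column $y_{k+1}\ge\ell_{k+1}$ has sum $k+1$. The column $\ell_k$ has sum at most $k$, so some point $y_k$ on the segment from $\ell_k$ to $y_{k+1}$ has sum exactly $k$. Since $\ell_k\le\ell_{k+1}\le y_{k+1}$, this point satisfies $\ell_k\le y_k\le y_{k+1}$. ∎

The next statement contains Proposition 4.4 of Singh et al., which assumes $|q_{x,k}-t_{x,k}|\le\epsilon$ and asserts the utility factor $1/(1+n\epsilon)$.

**Proposition 4.1 (Main Result).** *Let $\epsilon\ge0$, and let $q$ be an empirical estimate, or any other profile, with $q_{x,k}\ge t_{x,k}-\epsilon$ for all $x,k$. Define*

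$$
q'_{x,k}=\frac{k\,(q_{x,k}+\epsilon)}{k+n\epsilon},\qquad
\lambda=\frac1{1+n\epsilon},\qquad
\alpha=1-\phi+\phi\lambda\in[\lambda,1].
$$

*Then $\mathrm{LP}(q')$ is feasible, and each of its optimal solutions is $\phi\lambda$-fair and has utility at least $\alpha\cdot\mathrm{OPT}\ge\lambda\cdot\mathrm{OPT}$.*

*Proof.* As $k$ runs from $1$ to $n$, the factor $k/(k+n\epsilon)$ rises from $\lambda$ to $1/(1+\epsilon)$. Hence $q'$ has non-decreasing rows and $\lambda t\le q'\le1$. Its $k$-th column sums to $k$. Every feasible $z$ satisfies $z\ge\phi q'\ge\phi\lambda t$, which is the fairness claim.

Let $z^*$ be optimal for $\mathrm{LP}(t)$, and put

$$
\ell=\max(\phi q',\ \alpha z^*).
$$

This matrix has entries in $[0,1]$ and non-decreasing rows. Both $\phi q'$ and $\alpha z^*$ are at least $\phi\lambda t$, the latter because $\alpha\ge\lambda$ and $z^*\ge\phi t$. The identity $\max(a,b)=a+b-\min(a,b)$ therefore gives

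$$
\ell\le\phi q'+\alpha z^*-\phi\lambda t .
$$

So the $k$-th column of $\ell$ sums to at most $(\phi+\alpha-\phi\lambda)k=k$, and Lemma 4.1 provides a profile $y\ge\ell$. Since $y\ge\phi q'$, it is feasible for $\mathrm{LP}(q')$. Since $y\ge\alpha z^*$, Equation (1) gives $U(y)\ge\alpha\cdot\mathrm{OPT}$. ∎

The three utility factors mentioned so far compare as follows:

$$
\alpha=1-\frac{\phi n\epsilon}{1+n\epsilon}\ \ge\ \frac1{1+\phi n\epsilon}\ \ge\ \frac1{1+n\epsilon}.
$$

The proof needs only that $q'$ has non-decreasing rows, that $\lambda t\le q'\le 1$, and that its $k$-th column sums to at most $k$. It therefore covers other corrections too, such as the mixture $(q_{x,k}+k\epsilon)/(1+n\epsilon)$ of $q$ with the uniformly random ranking.

The sample bound of Singh et al. now follows by their argument.

**Corollary 4.1.** *Let $\delta\in(0,1)$, $\kappa>0$, and $\epsilon=\frac{\delta}{n(1-\delta)}$. Form $q$ from $m\ge\frac{(\kappa+1)\ln(2n)}{2\epsilon^2}$ independent draws from $\Gamma$. With probability at least $1-n^{-\kappa}$, every optimal solution of $\mathrm{LP}(q')$ is $(1-\delta)\phi$-fair and has utility at least $(1-\delta)\,\mathrm{OPT}$.*

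*Proof.* The empirical distribution function of $m$ i.i.d. real samples differs somewhere from the true one by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$ (Dvoretzky, Kiefer, and Wolfowitz, 1956; Massart, 1990). Apply this to the merit rank of each agent. The hypothesis of Proposition 4.1 then fails with probability at most $2ne^{-2m\epsilon^2}\le n^{-\kappa}$, and $\lambda=1-\delta$. ∎

### 4.2 Solving the Linear Program in Closed Form

The LP can be solved one column at a time. In column $k$, give every agent its required minimum. Then spend the remaining mass $(1-\phi)k$ on raising entries to $1$, in order of expected merit. The resulting columns fit together.

**Proposition 4.2.** *Number the agents so that $\mu_1\ge\dots\ge\mu_n$, and let $r$ be a profile. For $0\le i\le n$, put $s_{i,k}=(1-\phi)k+\phi\sum_{x\le i}r_{x,k}$. Then*

$$
g_{i,k}=\min(i,\,s_{i,k})-\min(i-1,\,s_{i-1,k})\qquad(1\le i,k\le n)
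$$

*is an optimal solution of $\mathrm{LP}(r)$.*

*Proof.* Write $b=\phi r_{i,k}\in[0,1]$ and $d=s_{i-1,k}-(i-1)$. Then

$$
g_{i,k}=\min(1,b+d)-\min(0,d)=\min\bigl(1,\ b+\max(d,0)\bigr).
$$

This lies in $[b,1]$, and it is non-decreasing in $k$ because $b$ and $d$ are. By telescoping, $\sum_{x\le i}g_{x,k}=\min(i,s_{i,k})$, which equals $k$ when $i=n$. So $g$ is feasible.

For any feasible $z$, the sum $\sum_{x\le i}z_{x,k}$ is at most $i$, and also at most $k-\phi\sum_{x>i}r_{x,k}=s_{i,k}$. Hence $\sum_{x\le i}z_{x,k}\le\sum_{x\le i}g_{x,k}$. Multiply by $(\mu_i-\mu_{i+1})(w_k-w_{k+1})\ge0$, where $\mu_{n+1}=0$, and sum over $i$ and $k$. By Equation (1), the result is $U(z)\le U(g)$. ∎

Both $t$ and $q'$ are profiles. For either input, optimal marginal rank probabilities can thus be computed with $O(n^2)$ arithmetic operations. The same solution is optimal for all admissible position weights.

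## 5 Tightness and the Role of the Assumptions

The first example shows that the factor $\alpha$ in Proposition 4.1 cannot be increased.

**Example 1.** Let $n\ge2$, $0<\epsilon<1$, and $w=(1,0,\dots,0)$. Let $v_1=1$ and $v_x=\xi x/(2n)$ for $x\ge2$, where $\xi$ is a uniformly random sign. Then $U(z)=z_{1,1}$ and $\mathrm{OPT}=t_{1,1}=1$.

Take $q=(1-\epsilon)t+\epsilon e$, where $e$ is the profile of a ranking that does not begin with agent 1. Then $|q-t|\le\epsilon$ and $q'_{1,1}=\lambda$. In $\mathrm{LP}(q')$, the other agents must receive mass at least $\phi(1-\lambda)$ in the first position, so the value is at most $\alpha$.

Subtracting 1 from all weights, or from all merits, lowers every utility by 1. For $\phi>0$, this makes $\mathrm{OPT}$ zero and the value of $\mathrm{LP}(q')$ negative. Both sign conventions are therefore needed.

Next, it matters that empirical estimates have non-decreasing rows. Accuracy and correct column sums alone do not suffice, even when the LP is feasible.

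**Example 2.** Let $n=4$, $\epsilon=\frac14$, $\phi=\frac9{10}$, and $w=(1,1,0,0)$. The merits are $(6,4,3,0)$ with probability $\frac34$ and $(-18,-12,-5,0)$ otherwise. Then $\mu=(0,0,1,0)$ and $U(z)=z_{3,2}$. Consider

$$
t=\begin{pmatrix}\frac34&\frac34&\frac34&1\\[2pt]0&\frac34&1&1\\[2pt]0&\frac14&1&1\\[2pt]\frac14&\frac14&\frac14&1\end{pmatrix},\quad
q=\begin{pmatrix}\frac12&1&1&1\\[2pt]0&1&1&1\\[2pt]0&0&1&1\\[2pt]\frac12&0&0&1\end{pmatrix},\quad
q'=\begin{pmatrix}\frac38&\frac56&\frac{15}{16}&1\\[2pt]\frac18&\frac56&\frac{15}{16}&1\\[2pt]\frac18&\frac16&\frac{15}{16}&1\\[2pt]\frac38&\frac16&\frac3{16}&1\end{pmatrix}.
$$

Here $|q-t|\le\epsilon$ and $q$ has the correct column sums, but its last row is not monotone. The running maxima along the rows of $\phi q'$ have column sums $\phi\cdot(1,\frac{53}{24},\frac{51}{16},4)\le(1,2,3,4)$, so $\mathrm{LP}(q')$ is feasible by Lemma 4.1. Every feasible $z$ has $z_{4,2}\ge z_{4,1}\ge\frac38\phi$, and hence

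$$
U(z)\le2-\phi\left(\tfrac56+\tfrac56+\tfrac38\right)=\tfrac{13}{80}.
$$

Proposition 4.2 gives $\mathrm{OPT}=2(1-\phi)+\frac\phi4=\frac{34}{80}$. The ratio is below $\lambda=\frac12$.

Such estimates are easy to repair. In the definition of $q'$, replace $q_{x,k}+\epsilon$ by $\min\bigl(1,\min_{j\ge k}(q_{x,j}+\epsilon)\bigr)$. This quantity is non-decreasing in $k$ and lies between $t_{x,k}$ and $q_{x,k}+\epsilon$, so the proof of Proposition 4.1 applies.

Finally, the guarantee for $q'$ does not extend to arbitrary non-negative utilities of agent–position pairs.

**Example 3.** Let $n=3$, $\phi=1$, and $0<\epsilon<1$. The merit order is $\langle1,3,2\rangle$ with probability $\epsilon/2$ and $\langle1,2,3\rangle$ otherwise. Suppose that the sample contains only the second order. Comparing column sums shows that the only feasible points of $\mathrm{LP}(t)$ and $\mathrm{LP}(q')$ are $t$ and $q'$, respectively. The first puts agent 3 in position 2 with probability $\epsilon/2$. The second does so with probability

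$$
\frac{2\epsilon}{2+3\epsilon}-\frac{\epsilon}{1+3\epsilon}\le\frac{3\epsilon^2}{2}.
$$

A principal who values only this event keeps at most a $3\epsilon$ fraction of the optimum.

## 6 Conclusions and Future Work

The guarantee stated by Singh, Kempe, and Joachims for empirical estimates is correct, and it follows from one count of the mass in each prefix of the ranking. The same count gives the tight utility factor.

The proof depends on all agents ordering the positions in the same way, since this is what reduces feasibility to column sums. It would be interesting to know which other preference structures, in the matching model of Devic et al., admit a completion lemma as simple as Lemma 4.1 or a formula like that of Proposition 4.2.

## References

G. Birkhoff. Tres observaciones sobre el algebra lineal. *Univ. Nac. Tucumán Rev. Ser. A*, 5:147–151, 1946.

L. E. Celis, D. Straszak, and N. K. Vishnoi. Ranking with fairness constraints. In *ICALP*, 2018. arXiv:1704.06840.

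G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

S. Devic, D. Kempe, V. Sharan, and A. Korolova. Fairness in matching under uncertainty. In *ICML*, PMLR 202:7775–7794, 2023. arXiv:2302.03810.

A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27(3):642–669, 1956.

W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21(1):177–185, 1974.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

A. Singh and T. Joachims. Fairness of exposure in rankings. In *KDD*, 2018. arXiv:1802.07281.

A. Singh, D. Kempe, and T. Joachims. Fairness in ranking under uncertainty. In *NeurIPS*, 2021. arXiv:2107.06720.
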